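# A Quasi-Polynomial Reduction from Clustered Bandits to Single-User Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bandit problems in which users arrive one after another, stay for $\tau$ rounds each, and belong to $N$ hidden types. Users of one type have the same response distributions. We show how to turn a single-user algorithm, on an arbitrary arm set, into an algorithm for this setting. Suppose that the given algorithm reaches an $\epsilon$-optimal arm within $Q$ pulls with probability $1/2$, and that the feedback from each arm lies in a known family of metric dimension $D$ (for Bernoulli rewards, $D=1$). Then the expected regret of our reduction is at most $\epsilon\tau+O(\sqrt{N\tau}\ln\tau)$ per user, plus a term $(\tau QD)^{O(\ln N)}$ that does not grow with the number of users. The types need not be separated, their number need not be known, and they may arrive in any order. We also construct Bernoulli problems showing that the order $\ln N$ of the exponent cannot be improved. The results concern regret only; the reduction is not computationally efficient.

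## I. INTRODUCTION

An online service typically meets many users and sees little of each one. A single session is then too short to find a good action, and the service must combine what it learns from different people. The *clustered bandit* model of Bui, Johari and Mannor [1] describes the simplest situation in which this should be possible: every user belongs to one of a few types, but the types are hidden.

The experiments in [1] use two idealized policies as benchmarks. One is told the type of every user, so it runs one ordinary bandit algorithm per type. The other is told how each type responds, so it only has to recognize the current user. The first benchmark pays for the complexity of the underlying bandit problem once per type. The second pays a price for every user, but that price does not involve this complexity at all. The promise of clustering is that a policy with neither kind of information can also keep the complexity of the problem out of its per-user regret.

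This promise has been confirmed for short lists of arms, for some linear models, and for well-separated types. We ask whether it holds in general. If one long-lived user can solve a bandit problem, can a crowd of short-lived, unlabeled users solve it too, and how large must the crowd be? The difficulty is that a single-user algorithm may steer by differences far too small to detect in one session. Two types can look almost identical on every arm tried so far and still need to be led to different arms.

We make three contributions. *First*, we give a black-box reduction for users who arrive in consecutive sessions of length $\tau$. If the single-user algorithm needs $Q$ pulls to reach an $\epsilon$-optimal arm and the feedback has metric dimension $D$, the regret is at most $\epsilon\tau+O(\sqrt{N\tau}\ln\tau)$ per user plus $(\tau QD)^{O(\ln N)}$. The reduction is not told the number of types $N$, which [1] assumed known. It applies, for example, to concave rewards, linear contextual bandits with a known context distribution, and tabular reinforcement learning. *Second*, we construct problems that are easy for both benchmarks, but on which every policy has linear regret for $Q^{\Omega(\ln N)}$ users. The worst-case exponent is therefore $\Theta(\ln N)$, and no general polynomial reduction exists. *Third*, we prove the geometric fact behind the upper bound: moments of order $O(\ln N)$ confine $N$ unknown points to a list of quasi-polynomial length.

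## II. PROBLEM FORMULATION

There is a set of arms $\mathcal A$, possibly infinite, and a set of observations $\mathcal Y$. Both are standard Borel spaces, and all maps are assumed measurable. An observation $y$ carries a known reward $r(y)\in[0,1]$. A *model* $\theta$ assigns to each arm $a$ a law $\theta(a)$ on $\mathcal Y$, and $\mathcal F$ is a class of models. The setting of [1] has finitely many arms and Bernoulli rewards.

There are $N\ge2$ types, with models $\theta_1,\dots,\theta_N\in\mathcal F$ that are fixed in advance and need not be distinct. Following [1], we call them the *parameter set*. Let $\mu_x(a)$ be the mean reward of arm $a$ for type $x$, and let $\mu_x^*:=\sup_a\mu_x(a)$.

Users $u=1,\dots,M$ arrive one after another, and each stays for $\tau\ge2$ rounds. The type $x(u)$ is chosen just before the session and may depend on the entire past. In round $t$ of the session, the policy pulls an arm $a_{u,t}$ and sees a fresh sample from $\theta_{x(u)}(a_{u,t})$. The policy does not know $N$, $M$, the parameter set, or any user's type. Its expected regret is

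$$\mathbb E[\mathsf{Reg}]=\mathbb E\sum_{u=1}^M\sum_{t=1}^{\tau}\big(\mu^*_{x(u)}-\mu_{x(u)}(a_{u,t})\big).$$

The class $\mathcal F$ enters only through the next two assumptions, in which $Q$ and $D$ are positive integers.

*Assumption 1 (Single-user algorithm):* We are given a possibly randomized rule $\mathbb A$ that maps histories to arms. When it is run on any $\theta\in\mathcal F$, with probability at least $1/2$ one of its first $Q$ arms is $\epsilon$-optimal for $\theta$.

The rule need not recognize the good arm. By Markov's inequality, any algorithm whose expected regret after $Q$ pulls is at most $\epsilon Q/2$ qualifies.

*Assumption 2 (Metric dimension of the feedback):* For every arm $a$ and integer $n\ge2$, we are given at most $n^D$ laws such that each $\theta(a)$, $\theta\in\mathcal F$, is within total variation distance $1/n$ of one of them.

This assumption concerns one arm at a time. It holds with $D=1$ for every class of Bernoulli models, however large.

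*A. Discussion of earlier work*

Running $\mathbb A$ separately for each user gives no guarantee when $\tau<Q$. The usual remedy is to cluster the users and then pool their data. The regret bound in [1] assumes a clustering scheme of given accuracy. Guarantees for linear bandits [4] and for reinforcement learning [5] rely on a gap between types that one user's data can reveal. The case of a known parameter set is studied in [2], [1], [3].

With $K$ unstructured arms, Pal et al. [6] obtain regret of order $\sqrt{(M+K)T}$ in $T$ rounds, for a fixed number of types, up to logarithms and under conditions on the reward matrix. Lee et al. [7] remove those conditions, and Lu and Zhang [8] sharpen the rate. Azizi et al. [9] learn a small set of good arms across tasks. Kwon et al. [10] use moments to compete with a stronger benchmark, the Bayes-optimal policy, at a cost of $\mathrm{poly}(K)+\mathrm{poly}(N,\tau)^{\min(N,\tau)}$. These methods sample every arm, whereas our arm set may be exponentially larger than $Q$, or infinite. Multi-task methods such as [11] handle linear rewards under conditions on the action sets. We know of no earlier reduction for general classes without separation.

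*B. Our approach*

We never assign a user to a cluster. Instead, we keep a list of candidate types and run $\mathbb A$ on a *simulation* of each one. Real users answer short random probes, from which we estimate moments of the population.

Second moments express a type's response to a new arm as a linear function of its responses to a few anchor arms. A candidate is therefore just a vector of anchor responses. Higher moments keep the list of candidates short. Some simulation eventually reproduces a successful run of $\mathbb A$ for each frequent type, and we serve users from a shortlist of the arms that the simulations visit.

## III. DETOUR: LISTING POINTS FROM LOW-ORDER MOMENTS

We first consider a question without bandits. Let $\phi_1,\dots,\phi_N$ be points in $[0,1]^k$. A polynomial $p$ vanishes at all of them exactly when the average of $p^2$ over them is zero. Approximate moments of order $2d$ thus confine the points to the set where all such polynomials of degree at most $d$ nearly vanish. How large can this set be?

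Write $\|p\|$ for the sum of the absolute values of the coefficients of $p$. Note that $\|pp'\|\le\|p\|\,\|p'\|$.

*Theorem 1 (Short lists):* Let $2^d>N$, and let $\Lambda\ge\max\{k,5d,7\}$ be an integer. Let $Z$ be the set of $v\in[0,1]^k$ such that

$$|p(v)|\le\Lambda^{-9d}\|p\|$$

for every polynomial $p$ of degree at most $d$ that vanishes at $\phi_1,\dots,\phi_N$. Then any subset of $Z$ whose points have pairwise $\ell_\infty$ distances at least $1/\Lambda$ has fewer than $\Lambda^{20d}$ elements.

The proof is in Appendix B. It shows that a larger separated set has an affine image containing an approximate $d$-dimensional cube. Polynomials of degree $d$ can take arbitrary values on the $2^d$ corners, and $N<2^d$ linear conditions cannot force all these values to be small.

The idea of covering near-zero sets of polynomials is due to Diakonikolas and Kane [12]. Their cover can be constructed efficiently, and at degree of order $\ln N$ its size has exponent $O(\ln^2N)$. Our argument is different and not constructive. It gives the exponent $O(\ln N)$ that is needed to match our lower bound.

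## IV. AN ALGORITHM FOR CLUSTERED BANDITS

We call the algorithm **Probe - Simulate - Serve (PSS)**; an outline is in Appendix A. We describe it for $\tau\ge64$, since our bound is trivial for shorter sessions. Set

$$\Lambda:=(\tau QD)^{12},\qquad Q':=\tau Q,\qquad \bar k:=\lfloor5\tau\log_2\Lambda\rfloor+1,\qquad\gamma:=\bar k/\Lambda .$$

With $X=\tau QD\ge64$, these satisfy

$$\tau^2Q'\,(4\bar k+D\ln\Lambda)\le300X^4\log_2X\le X^6=\sqrt\Lambda. \tag{1}$$

We have not tried to optimize any constant.

### A. Runs, windows and features

A *run of degree $d$* consists of $\Lambda$ *windows* of $W:=\Lambda^{90d}$ users each. Every run starts from scratch. With $\bar d:=\lfloor\log_2\tau\rfloor+1$, PSS performs $\tau\Lambda^{90}$ runs of each degree $d=1,\dots,\bar d-1$, in this order. It then repeats runs of degree $\bar d$. The rest of this section describes one run.

For each arm $a$, let $\mathcal D_a$ be the set of laws from Assumption 2 with $n=\Lambda$. As in minimum distance estimation [15], for each ordered pair $P,P'\in\mathcal D_a$ we fix an event $E$ with $P(E)-P'(E)=\mathrm{TV}(P,P')$. We call $e=(a,E)$ a *feature* of $a$, and write $\theta_x(e)$ for the probability of $E$ under $\theta_x(a)$. An arm has at most $\Lambda^{2D}$ features.

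The algorithm maintains the following state:

- a sequence of features $b_1,\dots,b_k$, called *anchors*, initially empty;
- a set $V\subseteq[0,1]^k$ of *candidates*, initially empty;
- for each feature $e$, a closed set of coefficients $\mathcal C_e\subseteq[-1,1]^k$, initially the whole cube.

When $k=0$, a cube is a single point. We write $c_e$ for the lexicographically first element of $\mathcal C_e$.

### B. Simulating

Let $\mathbb A'$ consist of $\tau$ independent $Q$-step copies of $\mathbb A$, run in succession. At the start of the run we draw the internal randomness of $\mathbb A'$. For each step $t\le Q'$ we also draw, independently:

- a uniform integer $j_t\in\{1,\dots,\sqrt\Lambda\}$;
- a uniform ordering of $\{1,\dots,\Lambda^D\}$, which orders each $\mathcal D_a$ through a fixed enumeration;
- a uniform variable $U_t\in[0,1]$.

These *seeds* stay fixed throughout the run.

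Given a predicted value $f(e)$ for every feature, we simulate $\mathbb A'$ as follows. When it pulls $a$ at step $t$, we take the first $P\in\mathcal D_a$, in the $t$-th ordering, such that

$$|P(E)-f(a,E)|\le2j_t\gamma\quad\text{for all features }(a,E)\text{ of }a. \tag{2}$$

If there is none, we take a fixed element of $\mathcal D_a$. A fixed rule turns $U_t$ into a sample from $P$, which is returned to $\mathbb A'$. The random threshold and ordering are a device from replicable learning [16]. They make the choice of $P$ insensitive to small changes in $f$.

At the start of each window we perform this simulation for every $v\in V$, with $f(e)=\langle c_e,v\rangle$. The *pool* $\mathcal P$ consists of all arms pulled in these simulations and one fixed arm $a_0$.

### C. Probing

A *probe* is a multiset of at most $2d$ symbols from $\{b_1,\dots,b_k,a\}$, for some $a\in\mathcal P$. Let $\Pi$ be the set of probes. Each session begins with a uniformly random probe. We pull the arm of each of its symbols, with multiplicity, and pad with $a_0$ to $2d$ pulls.

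Introduce a variable $z_i$ for each anchor, write $z=(z_1,\dots,z_k)$, and let $z_e$ be a variable for a feature $e$ of a pool arm. A monomial of degree at most $2d$ in $z$ and $z_e$ determines a probe. Call a user a *success* for the monomial if she received this probe and each of its observations fell in the event of the corresponding feature. Let $\hat{\mathbb E}$ assign to the monomial $|\Pi|/W$ times its number of successes, and extend $\hat{\mathbb E}$ linearly to polynomials.

Let $\eta:=\Lambda^{-20d}$. At the end of the window, the state is updated in three steps.

1. For every feature $e$ of every pool arm, keep only those $c\in\mathcal C_e$ that satisfy
$$\hat{\mathbb E}\big[(z_e-\langle c,z\rangle)^2\big]\le2\Lambda^{-4}. \tag{3}$$
2. If some $\mathcal C_e$ is now empty, append one such $e$ to the anchors, empty $V$, and reset all coefficient sets to the whole cube.
3. Otherwise, call $v\in[0,1]^k$ *plausible* if
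$$p(v)^2/\Lambda\le\hat{\mathbb E}[p(z)^2]+\eta\|p\|^2\quad\text{for all }p\text{ of degree at most }d. \tag{4}$$
While some plausible point is at $\ell_\infty$ distance at least $1/\Lambda$ from all points of $V$, add one such point to $V$.

An update that would give $k\ge\bar k$ or $|V|\ge\Lambda^{20d}$ is skipped entirely. Hence we always have

$$|\mathcal P|\le\Lambda^{21d},\qquad|\Pi|\le|\mathcal P|(k+2)^{2d}\le\Lambda^{23d}. \tag{5}$$

The anchors play the role of a barycentric spanner [14], or of the core actions in [10].

### D. Serving

The remaining $\tau-2d\ge\tau/2$ rounds of a session use a shortlist from the pool. We build it by the online greedy method of Streeter and Golovin [17], which was applied to sets of arms in [9].

Let $\bar n:=\lfloor\tau/4\rfloor$. In each window we start $\bar n+1$ exponential weights learners. Learners $1,\dots,\bar n$ choose among the arms of $\mathcal P$, and learner $0$ chooses a length in $\{1,\dots,\bar n\}$. For each user, the learners independently draw arms $s_1,\dots,s_{\bar n}$ and a length $s_0$.

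With probability $1-1/\tau$, we run the bandit algorithm MOSS [19] on the first $s_0$ of these arms. Otherwise we pick a uniformly random pair $(i,o)$ of a learner and one of its options, and compute a score $Y\in[0,1]$:

- If $i=0$, run MOSS on $s_1,\dots,s_o$, and let $Y$ be its total reward divided by $\tau$.
- If $i\ge1$, pull each of $s_1,\dots,s_{i-1},o$ exactly $h_i:=\lfloor\tau/(2i)\rfloor$ times, and spend any remaining rounds on $a_0$. With empirical means $\hat\mu$ and $\beta_i:=\sqrt{2\ln\tau/h_i}$, let
$$Y:=\Big(\hat\mu(o)-\max_{1\le j<i}\hat\mu(s_j)-2\beta_i\Big)_+ ,$$
where an empty maximum is $0$.

The tested option receives gain $\Gamma Y$, where $\Gamma$ is $\tau$ times the number of pairs. All other gains are zero. By (5), $\Gamma\le\Lambda^{23d}$.

## V. THEORETICAL ANALYSIS

### A. The upper bound

*Theorem 2 (Upper bound for PSS):* There is an absolute constant $C$ such that the following holds under Assumptions 1 and 2. For all $N,\tau\ge2$, all $M$, every parameter set in $\mathcal F$, and every order of the types,

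$$\mathbb E[\mathsf{Reg}]_{\mathrm{PSS}}\le M\big(\epsilon\tau+C\sqrt{N\tau}\,\ln\tau\big)+(\tau QD)^{C\ln N}.$$

The proof is in Appendix C. For $\epsilon\le\sqrt{N/\tau}$, the per-user term does not depend on the arm set or the class. When $N\le\tau$, it is also worst-case optimal up to the logarithm, even for a policy that knows the parameter set. This follows by drawing the types uniformly from the $N$ instances in the standard $N$-armed lower bound [20].

*Corollary 1:* There is an absolute constant $C'$ such that expected regret at most $C'M\sqrt{N\tau}\ln\tau+(s\tau)^{C'\ln N}$ is achievable for each of the following classes:

- Bernoulli rewards whose mean is a concave, 1-Lipschitz function on the unit ball of $\mathbb R^s$;
- linear contextual bandits with Bernoulli rewards, parameters and features in the unit ball of $\mathbb R^s$, and finite action sets drawn i.i.d. from a known law;
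- episodic Markov decision processes with at most $s$ states, actions and stages, and Bernoulli rewards. Here a round is one episode, its reward is the average over the stages, and types may differ in both transitions and rewards.

*Proof:* In the last two cases, an arm is a policy, and an observation is everything seen while executing it once. The algorithms of [21], [22] and [23], respectively, have regret $\mathrm{poly}(s)\sqrt Q$ after $Q$ pulls, up to logarithms. Assumption 1 therefore holds with $\epsilon=\tau^{-1/2}$ and $Q=\mathrm{poly}(s,\tau)$. Assumption 2 holds with $D=1$ in the first case. In the other two, discretizing the parameters gives $D=\mathrm{poly}(s)$. ∎

### B. The lower bound

For unstructured arms, the cost of hidden types is polynomial [7]. One might expect a better reduction to achieve this for every class. The next theorem rules that out.

*Theorem 3 (Lower bound):* Let $d\ge1$ and $q,\tau\ge2$ be integers, and let $N=4^d$. There is a finite class of Bernoulli models that satisfies Assumption 1 with $\epsilon=0$ and $Q=17d^3\tau q^3$, and has the following property. For every policy and every

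$$M\le\frac{q^{d/2}}{2(N+\tau+1)},$$

there is a distribution on at most $N$ models of the class such that, when the types are drawn i.i.d. from it, $\mathbb E[\mathsf{Reg}]\ge M\tau/4$. The policy may know the class, $N$ and $M$.

The proof is in Appendix D. It combines informative arms, as in [25], with moment matching in dimension of order $\ln N$, as used for Gaussian mixtures in [24]. On the same class, a policy that sees the type labels has total regret at most $2NQ$, and a policy that knows the parameter set has regret at most $N$ per user.

To compare the two bounds, fix $N=4^d$, take $\tau$ so large that $C\sqrt{N\tau}\ln\tau\le\tau/8$, and let $q$ grow. By Theorem 3, any guarantee of the form $M\tau/8+A$ that holds for all $M$ needs $A=\Omega(Q^{d/6})$. The exponent in Theorem 2 therefore cannot be replaced by $o(\ln N)$.

Some limitations remain. The two exponents match only up to a constant factor, and only in the worst case over classes. The search for plausible points is not efficient. Our analysis also does not cover interleaved sessions, or users who are only close to a type.

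## APPENDIX

### A. Outline of the PSS algorithm

**Algorithm 1** One run of degree $d$

1. Draw the seeds and initialize the state.
2. For each of $\Lambda$ windows:
   - Simulate $\mathbb A'$ on every candidate and form the pool (Section IV-B).
   - For each of $W$ users, apply a random probe (Section IV-C), then serve or test the user (Section IV-D).
   - Update the anchors, coefficient sets and candidates (Section IV-C).

### B. Theorem 1 and its proof

We use Natarajan's lemma [13] in the following form. Let $H$ be a set of words of length $m$ over an alphabet of size $A$, with $|H|>(mA^2)^{d-1}$. Then there are distinct positions $i_1,\dots,i_d$ and letters $\alpha_j^0\ne\alpha_j^1$ such that, for every $\sigma\in\{0,1\}^d$, some word of $H$ has letter $\alpha_j^{\sigma_j}$ at position $i_j$ for all $j$.

Suppose that $V\subseteq Z$ is $1/\Lambda$-separated and has exactly $\Lambda^{20d}$ points. Put $m=4d$, $R=\Lambda^6$ and $\kappa=1/(10d)$.

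*Step 1: encoding points by words.* For $i\le m$, let $f_i(v)=\langle g_i,v\rangle+\rho_i$, where the $g_i$ are uniform on $[0,R]^k$ and the $\rho_i$ are uniform on $[0,1]$, all independent. Call $v$ *aligned* if every $f_i(v)$ is within $\kappa$ of an integer. These integers form its word, which lies in $\{0,\dots,kR+1\}^m$. Given the $g_i$, a point is aligned with probability $(2\kappa)^m\ge\Lambda^{-4d}$.

Two aligned points $v\ne v'$ with the same word satisfy $|\langle g_i,v-v'\rangle|\le2\kappa$ for all $i$. Some coordinate of $v-v'$ has absolute value at least $1/\Lambda$, so $\langle g_i,v-v'\rangle$ has density at most $\Lambda^{-5}$. For fixed $v$, the probability that these inequalities hold for some $v'$ is thus at most

$$\Lambda^{20d}(4\kappa\Lambda^{-5})^{4d}\le1/2 .$$

This event depends only on the $g_i$. The expected number of aligned points with an unshared word is therefore at least $\Lambda^{16d}/2$. Fix maps $f_i$ that give at least this many distinct words.

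*Step 2: finding a cube.* We have $m(kR+2)^2\le16d\Lambda^{14}\le\Lambda^{16}$ and $\Lambda^{16(d-1)}<\Lambda^{16d}/2$, so Natarajan's lemma applies. Define the affine functions

$$\ell_j:=\frac{f_{i_j}-\alpha_j^0}{\alpha_j^1-\alpha_j^0},\qquad j=1,\dots,d.$$

The denominators are nonzero integers. Hence, for each $\sigma\in\{0,1\}^d$, there is $v_\sigma\in V$ with $|\ell_j(v_\sigma)-\sigma_j|\le\kappa$ for all $j$. Moreover,

$$\|\ell_j\|+\|1-\ell_j\|\le4kR+2\le\Lambda^8 .$$

*Step 3: interpolating.* Let

$$p_\sigma:=\prod_{j:\sigma_j=1}\ell_j\prod_{j:\sigma_j=0}(1-\ell_j).$$

Since $2^d>N$, there are coefficients with $\max_\sigma|\lambda_\sigma|=1$ such that $p=\sum_\sigma\lambda_\sigma p_\sigma$ vanishes at $\phi_1,\dots,\phi_N$. This polynomial has degree at most $d$, and

$$\|p\|\le\prod_j\big(\|\ell_j\|+\|1-\ell_j\|\big)\le\Lambda^{8d}.$$

Choose $\sigma$ with $|\lambda_\sigma|=1$. We have $p_\sigma(v_\sigma)\ge(1-\kappa)^d\ge0.9$, and

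$$\sum_{\sigma'}|p_{\sigma'}(v_\sigma)|=\prod_j\big(|\ell_j(v_\sigma)|+|1-\ell_j(v_\sigma)|\big)\le(1+2\kappa)^d\le e^{0.2}.$$

Hence $|p(v_\sigma)|\ge1.8-e^{0.2}>1/2$. But $v_\sigma\in Z$ gives $|p(v_\sigma)|\le\Lambda^{-d}<1/2$, a contradiction. ∎

### C. Theorem 2 and its proof

The regret never exceeds $M\tau$. By taking $C$ large, we may therefore assume that $\tau\ge64$ and $n:=\lceil N\ln\tau\rceil\le\bar n$. In particular, $N\le\tau$.

Fix a run of degree $d$ with $2^d>N$, and condition on everything before it. The *ideal path* of type $x$ is the sequence of arms $a_1^x,\dots,a_{Q'}^x$ pulled in the simulation with the exact values $f(e)=\theta_x(e)$. It depends only on $\theta_x$ and the seeds. Call step $t$ of this path *stable* if the same law is selected for every $f$ that is within $\gamma$ of the exact values on all features of $a_t^x$.

*Lemma 1:* With probability at least $1-2/\tau$, the ideal path of every type has only stable steps and contains an arm that is $\epsilon$-optimal for that type.

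*Proof:* Fix $x$ and $t$. Condition on the internal randomness of $\mathbb A'$ and the seeds of earlier steps. This fixes $a=a_t^x$. Define

$$S_j:=\big\{P\in\mathcal D_a:\ |P(E)-\theta_x(a,E)|\le(2j-1)\gamma\text{ for all features }(a,E)\big\}.$$

Some $P_0\in\mathcal D_a$ is within $1/\Lambda\le\gamma$ of $\theta_x(a)$, so $S_1$ is nonempty.

If $f$ is within $\gamma$ of the exact values, the set of laws satisfying (2) contains $S_{j_t}$ and is contained in $S_{j_t+1}$. The step is therefore stable whenever the first element of $S_{j_t+1}$ lies in $S_{j_t}$. This fails with probability

$$\frac1{\sqrt\Lambda}\sum_{j=1}^{\sqrt\Lambda}\Big(1-\frac{|S_j|}{|S_{j+1}|}\Big)\le\frac1{\sqrt\Lambda}\sum_{j=1}^{\sqrt\Lambda}\ln\frac{|S_{j+1}|}{|S_j|}\le\frac{D\ln\Lambda}{\sqrt\Lambda}.$$

Next, let $P$ be the law selected at this step of the ideal path, and let $E$ be the event of the pair $(P,P_0)$. Since $P_0$ satisfies (2), so does $P$. Thus $\mathrm{TV}(P,P_0)=P(E)-P_0(E)\le(2\sqrt\Lambda+1)\gamma$, and

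$$\mathrm{TV}(P,\theta_x(a))\le4\sqrt\Lambda\,\gamma=4\bar k/\sqrt\Lambda .$$

Coupling step by step, the ideal path is within total variation distance $4\bar kQ'/\sqrt\Lambda$ of a real run of $\mathbb A'$ on $\theta_x$. A real run misses all $\epsilon$-optimal arms with probability at most $2^{-\tau}$. By (1), the total failure probability is at most

$$N\Big(2^{-\tau}+\frac{Q'(4\bar k+D\ln\Lambda)}{\sqrt\Lambda}\Big)\le\frac2\tau .\qquad∎$$

In a given window, let $w_x$ be the fraction of users of type $x$, and let $\phi_x:=(\theta_x(b_1),\dots,\theta_x(b_k))$.

*Lemma 2:* With probability at least $1-1/\tau$, in every window, for every feature $e$ of a pool arm and every polynomial $p(z,z_e)$ of degree at most $2d$,

$$\Big|\hat{\mathbb E}[p]-\sum_xw_x\,p\big(\phi_x,\theta_x(e)\big)\Big|\le\eta\|p\|. \tag{6}$$

*Proof:* It suffices to treat monomials. Given the past and the type of a user, $|\Pi|$ times her success indicator has mean equal to the value of the monomial at her type. The estimation error is thus a sum of $W$ martingale differences, each confined to an interval of length $|\Pi|/W$. By the Azuma–Hoeffding inequality and (5), its absolute value exceeds $\eta$ with probability at most

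$$2\exp(-2W\eta^2/|\Pi|^2)\le2\exp(-2\Lambda^{4d}).$$

At most $\Lambda^{1+23d+2D}$ monomials are estimated in the run. Since $d,D,\tau\le\Lambda$, a union bound gives the claim. ∎

*Lemma 3:* On the events of Lemmas 1 and 2, all but a fraction $2/\tau$ of the users in the run arrive when the pool contains an arm that is $\epsilon$-optimal for them.

*Proof:* Call a maximal sequence of windows with the same anchors a *phase*. For $c\in[-1,1]^k$, the polynomial in (3) has norm at most $(k+1)^2$. By (6), it is estimated with error at most $\Lambda^{-4}$.

*There are at most $\bar k$ phases.* For a feature $e$, let $\psi_e:=(\theta_1(e),\dots,\theta_N(e))^\top$. Put

$$\Sigma_k:=\Lambda^{-4}I+\sum_{i\le k}\psi_{b_i}\psi_{b_i}^\top .$$

Suppose that $\psi_e^\top\Sigma_k^{-1}\psi_e\le1$. Let $y=\Sigma_k^{-1}\psi_e$ and $c_i=\langle\psi_{b_i},y\rangle$. Then

$$\psi_e=\sum_ic_i\psi_{b_i}+\Lambda^{-4}y,\qquad\|c\|_2^2+\Lambda^{-4}\|y\|_2^2\le1 .$$

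So $c\in[-1,1]^k$, and $|\theta_x(e)-\langle c,\phi_x\rangle|\le\Lambda^{-2}$ for all $x$. This $c$ satisfies (3) whenever $e$ is examined in the phase, and $\mathcal C_e$ cannot become empty.

Any feature proposed as an anchor therefore has $\psi_e^\top\Sigma_k^{-1}\psi_e>1$, and appending it more than doubles the determinant. Bounding the determinant by the trace gives

$$2^k\le\frac{\det\Sigma_k}{\det\Sigma_0}\le(1+k\Lambda^4)^N.$$

At $k=\bar k$, the right side is at most $\Lambda^{5\tau}<2^{\bar k}$. Thus no update proposes a $\bar k$-th anchor.

*The list stays short.* Suppose that $p$ has degree at most $d$ and vanishes at every $\phi_x$. By (4) and (6), a plausible point $v$ satisfies

$$p(v)^2\le2\Lambda\eta\|p\|^2\le\Lambda^{-18d}\|p\|^2 .$$

Every point added during a phase thus lies in the set $Z$ of Theorem 1, and this set is the same for all windows of the phase. Hence $|V|<\Lambda^{20d}$, and no update is skipped.

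*Frequent types make progress.* Fix a type $x$ and a phase. Call a window *heavy* if $w_x\ge1/\Lambda$. In a heavy window, (6) shows that $\phi_x$ is plausible. After the first heavy window, and for the rest of the phase, $V$ therefore contains a point $v$ with $\|v-\phi_x\|_\infty\le1/\Lambda$.

Suppose that an arm belongs to the pool in a heavy window, and let $e$ be one of its features. By (3) and (6), every $c$ that remains in $\mathcal C_e$ satisfies

$$(\theta_x(e)-\langle c,\phi_x\rangle)^2\le3\Lambda^{-3}\le\Lambda^{-2}.$$

For the rest of the phase, then,

$$|\theta_x(e)-\langle c_e,v\rangle|\le(k+1)/\Lambda\le\gamma. \tag{7}$$

We claim that once $i$ heavy windows of the phase have passed, where $1\le i\le Q'$, the simulation of $v$ begins with $a_1^x,\dots,a_i^x$. For $i=1$ this holds because the seeds determine the first arm. If it holds for $i$, these arms are in the pool during the next heavy window. From then on, (7) and stability show that the first $i$ simulated observations equal the ideal ones. The next arm is therefore $a_{i+1}^x$, which proves the claim.

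So in each phase, at most $Q'$ heavy windows have a pool with no $\epsilon$-optimal arm for $x$. Summing over types and phases, such windows contain at most a fraction $N\bar kQ'/\Lambda$ of the users. Users who arrive in a window that is not heavy for their own type form a fraction at most $N/\Lambda$. By (1), each of these fractions is at most $1/\tau$. ∎

*Lemma 4:* In every window, conditionally on the history before it, the expected regret relative to each user's best arm in $\mathcal P$ is $O(W\sqrt{N\tau}\ln\tau)$.

*Proof:* We use two standard facts.

- On any sequence of $W$ gain vectors in $[0,\Gamma]^J$, suitably tuned exponential weights has regret at most $\Gamma\sqrt{W\ln J/2}$ [18, Theorem 2.2]. For each of our learners this is at most $\Lambda^{79d}\le W\tau^{-3}$.
- MOSS on $n$ arms with rewards in $[0,1]$ has expected regret at most $49\sqrt{n\tau}$ over a horizon of at most $\tau$ [19].

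Write $\mathrm{Av}$ for the expectation of an average over the users of the window, and $\mu$ for the mean rewards of the current user. Let $G_i(o)$ be the expected score of the test $(i,o)$, given her type and the drawn arms. The gain passed to learner $i$ is an unbiased estimate of $G_i$, and the function $G_i$ does not depend on $s_i$. Hence, for every fixed option $o$,

$$\mathrm{Av}\,G_i(s_i)\ge\mathrm{Av}\,G_i(o)-\tau^{-3}. \tag{8}$$

For $1\le i\le n$, let $I_i(o):=(\mu(o)-\max_{1\le j<i}\mu(s_j))_+$. By Hoeffding's inequality, all empirical means in the test are within $\beta_i$ of the truth, except with probability at most $2i\tau^{-4}\le\tau^{-3}$. Since $\beta_i\le\beta_n$,

$$I_i(o)-4\beta_n-\tau^{-3}\le G_i(o)\le I_i(o)+\tau^{-3}. \tag{9}$$

Let $o_x$ be a best arm of $\mathcal P$ for type $x$, and define

$$L_i:=\mathrm{Av}\Big[\max_{\mathcal P}\mu-\max_{1\le j\le i}\mu(s_j)\Big].$$

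Apply (8) to each $o_x$ and average over $x$. Since $G_i\ge0$, we may keep for each user only the term of her own type. Together with (9), this gives

$$L_{i-1}-L_i=\mathrm{Av}\,I_i(s_i)\ge\frac1N\sum_x\mathrm{Av}\,G_i(o_x)-2\tau^{-3}\ge\frac{L_{i-1}-\omega}{N},$$

where $\omega:=4\beta_n+3N\tau^{-3}$. Iterating from $L_0\le1$, we obtain

$$L_n\le\omega+(1-1/N)^n\le4\beta_n+2/\tau .$$

Also $\beta_n\le4\sqrt{N/\tau}\ln\tau$, because $h_n\ge\tau/(4n)$ and $n\le2N\ln\tau$.

The expected reward per user is at least $\tau\,\mathrm{Av}\,G_0(s_0)-1$. The MOSS bound gives

$$\tau G_0(n)\ge\tau\max_{1\le j\le n}\mu(s_j)-2d-49\sqrt{n\tau}.$$

By (8) with $i=0$ and $o=n$, the regret per user relative to the pool is at most $2+2d+49\sqrt{n\tau}+\tau L_n$. Since $d\le\log_2\tau+1$, this is $O(\sqrt{N\tau}\ln\tau)$. ∎

*Proof of Theorem 2:* Consider a complete run with $2^d>N$. By Lemmas 1–3, restricting users to the pool costs at most $\epsilon\tau+5$ per user in expectation. Adding Lemma 4, the run has expected regret at most $\epsilon\tau+O(\sqrt{N\tau}\ln\tau)$ per user.

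It remains to count the other users. A run of degree $d$ has $M_d:=\Lambda^{90d+1}$ users, and for $d<\bar d$ the runs of degree $d$ together have $\tau M_{d+1}$ users. Let $d^*:=\lfloor\log_2N\rfloor+1$, so that $2\le d^*\le\bar d$.

The runs of degree below $d^*$ contain at most $2\tau M_{d^*}$ users. They cost at most $2\tau^2M_{d^*}\le(\tau QD)^{C\ln N}$. An unfinished last run of degree $d\ge d^*$ is preceded by at least $\tau M_d$ users. It therefore contains at most $M/\tau$ users and costs at most $M$. Summing these contributions proves the theorem. ∎

### D. Theorem 3 and its proof

*The class.* Let $\mathcal G:=\{1,\dots,q\}^d$ and $\delta:=(4d\tau q)^{-1/2}$. There are $d$ *hint* arms and one *prize* arm for each element of $\mathcal G$. The models are also indexed by $v\in\mathcal G$. In model $v$, hint arm $i$ has mean $1/2-\delta v_i/q$, prize arm $v$ has mean $1$, and all other prize arms have mean $0$.

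A single user can pull each hint arm $16d^2\tau q^3$ times, round the estimates to a point of $\mathcal G$, and pull the corresponding prize arm. By Hoeffding's inequality, this fails with probability at most $2de^{-2d}\le1/2$. So Assumption 1 holds as stated.

Repeating this procedure until a prize pays gives expected regret at most $2Q$ per type when the labels are visible. When the parameter set is known, trying its prize arms in turn costs at most $N$ per user.

*The hard populations.* Let $\bar\nu$ be uniform on $\mathcal G$. Consider the polytope of distributions on $\mathcal G$ whose moments of total degree at most $d$ equal those of $\bar\nu$. It is defined by nonnegativity and $\binom{2d}{d}\le N$ linear equations, so each vertex has at most $N$ atoms. Since $\bar\nu$ is a convex combination of vertices, there is a random vertex $\nu$ with $\mathbb E\,\nu=\bar\nu$. We draw $\nu$ and then draw the types i.i.d. from it.

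*The hints reveal little.* Give each user a table of $\tau$ samples from each hint arm, from which her pulls are answered. Code its entries as signs $\xi_{i,t}$. In model $v$, the table has density

$$\prod_{i,t}\big(1-2\delta\,\xi_{i,t}v_i/q\big)$$

with respect to uniform signs. Expand this product and average it over $\nu$ and over $\bar\nu$. The coefficients of a product of $j$ distinct signs agree if $j\le d$, and differ by at most $(2\delta)^j$ otherwise. These products are orthonormal, so the squared $L^2$ distance between the two densities is at most

$$\sum_{j>d}(d\tau)^j(2\delta)^{2j}=\sum_{j>d}q^{-j}\le q^{-d}.$$

Put $\zeta:=q^{-d/2}$. For every $\nu$, the joint laws of the $M$ tables under $\nu$ and under $\bar\nu$ are within total variation distance $M\zeta$.

*The prizes are not found.* A *hit* occurs when some user is given her own prize arm. Until the first hit, the policy behaves as in a *muted* experiment in which all prize arms return $0$. Call $v$ *heavy* if $\nu(v)\ge\zeta$. A hit requires one of two events: some user has a type that is not heavy, or the muted experiment pulls a heavy prize arm.

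The first event has probability at most $MN\zeta$. For the second, replace the tables by tables generated from $\bar\nu$, independently of $\nu$. This changes its probability by at most $M\zeta$. The arms pulled are now independent of $\nu$. By Markov's inequality, a fixed $v$ is heavy with probability at most $q^{-d}/\zeta=\zeta$, and there are $M\tau$ pulls. Altogether,

$$\mathbb P(\text{hit})\le M\zeta\,(N+1+\tau)\le1/2 .$$

Without a hit, every pull has regret at least $1/2$. The expected regret averaged over $\nu$ is therefore at least $M\tau/4$, and some $\nu$ gives at least this value. ∎
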